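# Minimax-Optimal Learning in Markov Paging

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Markov paging when the chain that generates the requests is unknown. A cache holds $k$ of $n$ pages, and the learner is compared with the best online policy that knows the chain. We prove that a plug-in algorithm has regret $\widetilde O(\sqrt{nT})+\mathrm{poly}(n)$ over $T$ requests. The bound holds for every chain and every cache size, with no assumption of mixing or irreducibility. When $2\le k\le n/2$ and $T$ exceeds a fixed polynomial in $n$, it matches our lower bound of $\Omega(\sqrt{nT})$ up to logarithmic factors. The minimax rate therefore does not depend on the cache size, although there are $\binom nk$ possible caches and $n(n-1)$ unknown parameters. As far as we know, this is the first determination of that rate. The proof rests on a new sampling lemma, which shows that the optimal online value of a cache can be tracked through a random sample of its pages.

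## 1 Introduction

Paging algorithms are usually judged on worst-case request sequences. In many systems, however, the current request says a good deal about those that follow. Consider a database that answers queries by walking down an index. After an inner node is read, one of its children comes next, and the root is needed again soon afterwards. A buffer manager that knows these statistics can make better evictions.

The standard model for this situation is Markov paging (Karlin et al., 2000). Requests follow a Markov chain on $n$ pages, the cache holds $k$ of them, and the benchmark is the best online policy for the chain. The cache and the last request form the state of a Markov decision process (MDP), so this policy can be found by dynamic programming.

The model takes the chain as given, while a real cache must learn it from the requests it is serving. How many extra misses does this cost? Several features suggest a large answer. The chain has $n(n-1)$ parameters. It may mix slowly or have transient parts, so the MDP need not have a finite diameter. There are exponentially many caches, their values can differ by $k$ hits, and each eviction changes the options available later.

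We show that the cost is $\widetilde\Theta(\sqrt{nT})$ whenever $2\le k\le n/2$ and $T$ exceeds a fixed polynomial in $n$. The upper bound is attained by `Plug-in-Paging`, which follows the optimal policy for the empirical chain. Its analysis uses two compression results. One replaces a cache by random samples of its pages. The other describes the caches seen at different requests jointly, at polylogarithmic cost per page.

## 2 Related Work

**Markov paging.** Karlin et al. (2000) introduced the model and gave a polynomial-time policy within a constant factor of the online optimum. Lund et al. (1999) obtained the factor 4, and Pabbaraju and Vakilian (2025) improved the analysis of that algorithm to a factor of 2. For unknown mixing sources, Pandurangan and Szpankowski (2010) obtained the factor $4+o(1)$. Coester and Tudose (2026) study metrical task systems with Markovian requests, including caching, and give an algorithm that learns from samples. A constant factor permits regret linear in $T$. We leave computation unrestricted and determine the additive regret.

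**Regret in caching.** Paschos et al. (2019), Daniely and Mansour (2019) and Bhattacharjee et al. (2020) study regret against the best fixed cache, where the rate is $\widetilde\Theta(\sqrt{kT})$. Our benchmark changes its cache in response to the requests.

**Learning with a known automaton.** General regret bounds for MDPs (Jaksch et al., 2010) depend on the diameter and on the number of states, which is exponential here. Bourel et al. (2023), Lin and Zhang (2024) and Lee and Jamieson (2026) treat products of a known component and an unknown kernel. Following Lin and Zhang, we estimate only the unknown kernel and test its error against a value function of the next observation. The episodic bounds of Lin and Zhang and of Lee and Jamieson grow with the range of the values and with the logarithm of the size of the known component. For a cache, both quantities are about $k$. For delayed observations, Lee and Jamieson show that the second dependence cannot be removed. We remove both for paging.

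**Techniques.** We use the doubling schedule of Jaksch et al. (2010) and the first- and second-order error split of Azar et al. (2017). Sampling pages is an established way to simulate caches (Waldspurger et al., 2015). Our use of it resembles Maurey's empirical method (Pisier, 1981), combined with PAC-Bayesian chaining (Audibert and Bousquet, 2007). The sampling lemma uses Lagrangian relaxation as in Whittle (1988), and layer-by-layer contraction as in Golowich et al. (2018). The forest construction combines coalescence (Propp and Wilson, 1996) with random priorities (Cohen, 1997).

## 3 Problem Formulation

**Markov paging.** Let $2\le k<n$. The requests $X_0,X_1,\dots,X_T$ follow an unknown transition matrix $P$ on $[n]$. A *cache* is a $k$-subset of $[n]$, and $d(C,C')=|C\setminus C'|$. The initial request $X_0$ and cache $C_0$ are given.

In step $t=0,\dots,T-1$, the request $X_{t+1}$ arrives. Let $h_t=\mathbb I(X_{t+1}\in C_t)$ indicate a hit. The policy then chooses $C_{t+1}\in\Gamma(C_t,X_{t+1})$. Here $\Gamma(C,y)=\{C\}$ if $y\in C$, and otherwise $\Gamma(C,y)$ consists of the caches obtained by replacing one page of $C$ with $y$. The regret is the expected number of extra misses,

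$$\mathrm{Regret}(T)=\max_\pi\ \mathbb E^\pi\sum_t h_t-\mathbb E\sum_t h_t .$$

The maximum is over all online policies, which may depend on $P$ and $T$.

**Values.** Write $P_xf$ and $\mathbb V_x(f)$ for the mean and variance of $f$ under $P(x,\cdot)$. With $\gamma=1-1/T$, define

$$W(C,y)=\mathbb I(y\in C)+\gamma\max_{C'\in\Gamma(C,y)}V(C',y),\qquad V(C,x)=P_xW(C,\cdot).\tag{1}$$

Thus $W(C,y)$ is the optimal expected number of hits when the first request is $y$ and the sequence ends with probability $1/T$ after each request. A *stationary policy* is a map $(C,y)\mapsto\pi(C,y)\in\Gamma(C,y)$. The *gap* of any policy in step $t$ is

$$g_t=W(C_t,X_{t+1})-h_t-\gamma V(C_{t+1},X_{t+1})\ge0 .$$

**Items.** Each page of the initial cache comes with an *item*. A new item for the requested page is born after each request is served. An item is *redeemed*, and disappears, if it is still held when its page is next requested. At each request, an *item rule* decides online which of the other held items to carry, and drops the rest permanently. The number carried is the *load*. A paging policy is an item rule with load $k-1$, and its hits are its redemptions.

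**Lemma 1.**

(a) *For every item rule there is a paging policy whose number of hits, on every request sequence, is at least the rule's number of redemptions minus $\sum_t(\mathrm{load}_t-k+1)_+$.*

(b) *$W$ and $V$ are 1-Lipschitz in the cache with respect to $d$. In particular, $g_t\le1$.*

(c) *$\mathrm{Regret}(T)\le\mathbb E\sum_t g_t+3k$.*

All proofs are in the appendices.

## 4 Learning Algorithm and Results

Let $N_t(x)=|\{s<t:X_s=x\}|$.

> **Algorithm 1: `Plug-in-Paging`**
>
> Set $s=0$ and repeat the following epoch until time $T$.
>
> 1. Let $\widehat P$ be the empirical transition matrix of $X_0,\dots,X_s$, with unvisited rows uniform.
> 2. Solve (1) for $\widehat P$, and let $\widehat\pi$ be a stationary policy attaining the maximum.
> 3. Serve requests with $\widehat\pi$ until the first time $s'$ at which $N_{s'}(x)=2N_s(x)+1$ for some $x$. Set $s=s'$.

Each epoch estimates the chain, plans, and acts. No exploration bonus is needed, because evictions do not affect the requests.

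The difficulty is to show that planning does not overfit. The regret reduces to the errors of the rows of $\widehat P$ tested against the functions $W(C_t,\cdot)$, where $C_t$ itself depends on those errors. Informally, such a sum is about the square root of its total variance times the number of bits needed to name one cache per row. A direct count gives variance $kT$ and $\widetilde O(nk)$ bits, which suggests the rate $k\sqrt{nT}$. We instead split $W$ into levels $p=1,\frac12,\frac14,\dots$, where level $p$ has variance $\widetilde O(T/p)$ and needs only $\widetilde O(pn)$ bits.

**Theorem 1 (Regret bound for `Plug-in-Paging`).** *There is an absolute constant $c$ such that, for all $2\le k<n$, all $T\ge2$, and all $P$, $X_0$ and $C_0$,*

$$\mathrm{Regret}(T)\le\min\Big\{c\sqrt{nT}\,\ln^6T+n^c,\ \ c\,kn\sqrt T\ln T\Big\}.$$

**Theorem 2 (Lower bound).** *Let $2\le k\le n/2$ and $T\ge n$. For every learner, possibly randomized, there is a chain on which*

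$$\mathrm{Regret}(T)\ge\sqrt{nT}/576-2n .$$

The leading term of Theorem 1 contains neither $k$ nor any parameter of the chain. Together, the theorems give the minimax rate $\widetilde\Theta(\sqrt{nT})$ for $2\le k\le n/2$ and $T\ge\mathrm{poly}(n)$.

## 5 Compressing the Cache

This section states the two tools behind Theorem 1. We write $L=\ln T$ and assume $T\ge n^c$ for a large absolute constant $c$.

### 5.1 Sampling pages

Fix $p\in[1/k,1/2]$ and let $\beta=40L\sqrt{k/p}$. Let $R\subseteq[n]$ contain each page independently with probability $p$. We want a function of $C\cap R$ that approximates $W(C,\cdot)$ and satisfies a Bellman equation of its own.

**Definition 1 (Sampled game).** Items have weights and are either *early* or *late*. The player starts with an early item of weight $1/p$ for each page of a set $z$. At each request, the following happens.

1. The player earns the weight of the redeemed item, if there is one.
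2. The player chooses which other items to carry. If the carried early and late items have total weights $a$ and $b$, the player pays the fine $\big((a-\beta)_++b-k+1\big)_+$.
3. The game ends with probability $1/T$. Otherwise the new item is born and shown to the player. If no late item has been born yet, it is early with probability $1-1/k$. In all other cases it is late. An early item has weight $1/p$ with probability $p$, and weight $0$ otherwise. A late item has weight $1$.

Let $W_p(z,y)$ be the optimal expected earnings minus fines when the first request is $y$.

**Lemma 2 (Sampling lemma).** *Adding a page to $z$ changes $W_p(z,y)$ by at most $1/p$. For every cache $C$ and page $y$,*

$$-1\le\mathbb E_R\,W_p(C\cap R,y)-W(C,y)\le O\big(L^3\sqrt{k/p}\big).$$

The upper bound is the hard direction, since the player sees the sample and can adapt every later decision to it. Used separately in each step, Lemma 2 would bound the variance of the approximation error by $\widetilde O(k/p)$ per step. The Bellman equation of the game saves a factor of $k$.

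**Lemma 3.** *For every paging policy that is independent of $R$,*

$$\mathbb E\sum_t\mathbb V_{X_t}\big(W_p(C_t\cap R,\cdot)-W(C_t,\cdot)\big)=O\Big(\frac{TL^6}{p}+kL^3\,\mathbb E\sum_t g_t\Big).$$

### 5.2 Sharing descriptions between requests

Let $\mathcal O\subseteq\mathcal K\subseteq[n]$, and let $Q$ be a nonnegative matrix on $\mathcal K$ with row sums less than one. In our application, $Q$ runs the request chain backwards.

For a stationary policy $\pi$ and a measure $\rho$ on caches, let $\pi_y\rho$ be the image of $\rho$ under $\pi(\cdot,y)$. Given distributions $(\rho_o)_{o\in\mathcal O}$ on caches, let $(\widetilde\rho_y)_{y\in\mathcal K}$ be the unique sub-probability measures satisfying

$$\widetilde\rho_o=\rho_o\quad(o\in\mathcal O),\qquad\widetilde\rho_y=\sum_{x\in\mathcal K}Q(y,x)\,\pi_y\widetilde\rho_x\quad(y\notin\mathcal O).\tag{2}$$

**Lemma 4 (Forest lemma).** *There is a random forest on a subset of $\mathcal K$, with root set $\mathcal O$ and with a law depending only on $Q$ and $\mathcal O$, that has the following property. For every $\pi$ and $(\rho_o)$, its vertices can be labelled with random caches $C_y$ so that*

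$$\mathbb P(y\text{ is a vertex and }C_y=C)=\widetilde\rho_y(C),\qquad\mathbb E\sum_{\text{non-root }y}d\big(C_y,C_{\mathrm{parent}(y)}\big)\le|\mathcal K|(1+\ln n).$$

A cache can thus be described by its few differences from the cache of its parent. After sampling, only a fraction $p$ of these differences remains.

## 6 Conclusion

For $2\le k\le n/2$ and polynomially large $T$, the minimax regret of Markov paging is $\widetilde\Theta(\sqrt{nT})$, and planning in the empirical chain attains it. We have not optimized the logarithmic factors or the exponent in the additive term $n^c$. The upper bound also holds for $k>n/2$, but we do not claim that it is tight when $k$ is close to $n$. The result is statistical: Algorithm 1 solves an MDP with $n\binom nk$ states in each epoch.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $s(t)$ | Start of the epoch containing step $t$ |
| $\widehat P_s$ | Empirical matrix of $X_0,\dots,X_s$ |
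| $\xi_t$ | $\widehat P_{s(t)}(X_t,\cdot)-P(X_t,\cdot)$ |
| $\bar N_t$ | $N_{s(t)}(X_t)+1$ |
| $C_t^*$ | Cache of a fixed stationary policy attaining the maximum in (1), run on the same requests |
| $m(x)$ | $\mathbb E\,N_T(x)$ |

Constants in $O(\cdot)$ are absolute. We write $a\preceq b$ if $a\le(nL)^{c'}b$ for an absolute constant $c'$.

The first bound of Theorem 1 is trivial for $T<n^c$, so Appendices B and C assume $T\ge n^c$. The exponents hidden in $\preceq$ do not depend on $c$. We choose $c$ last, large enough that every quantity shown below to be $\preceq T^{-1/12}$ is at most $1/10$.

Each completed epoch doubles $N(x)+1$ for some $x$, so there are $O(nL)$ epochs. Also $N_t(X_t)+1\le2\bar N_t$. Hence, for every $x$,

$$\sum_{t:X_t=x}1/\bar N_t=O(L).\tag{3}$$

## Appendix B: Proof of the Regret Bound

### B.1 Proof of Lemma 1

(a) Follow the rule, and drop additional items whenever more than $k-1$ would be carried. At request $t$ this drops at most $(\mathrm{load}_t-k+1)_+$ additional items, each of which loses at most one redemption. A paging policy can keep the pages of all remaining items: on a miss, at least one of its $k$ pages has no carried item and can be evicted.

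(b) Starting from $C$, simulate the optimal policy for $C'$, and carry each held item whose page stays in the simulated cache. The load is at most $k-1$, and only the initial items of $C'\setminus C$ are missing. Apply (a).

(c) For two policies run on the same requests, put $f_t=W(C_t,\cdot)-W(C_t',\cdot)$, so that $|f_t|\le k$. The definition of the gaps gives

$$f_t(X_{t+1})=h_t-h'_t+g_t-g'_t+\gamma P_{X_{t+1}}f_{t+1}.\tag{4}$$

Take expectations and sum, using $\mathbb Ef_t(X_{t+1})=\mathbb EP_{X_t}f_t$ and $g'_t\ge0$. This gives $\mathbb E\sum_t(h'_t-h_t)\le\mathbb E\sum_tg_t+3k$. ∎

### B.2 Reduction to the true value function

In the next two lemmas, $f_t:[n]\to\mathbb R$ is determined by the history up to time $t$.

**Lemma 5.** *If $\|f_t\|_\infty\preceq1$, then $\mathbb E\sum_t|\langle\xi_t,f_t\rangle|\preceq1+\big(\mathbb E\sum_t\mathbb V_{X_t}(f_t)\big)^{1/2}$.*

*Proof.* The successive departures from each page are i.i.d. By Bernstein's inequality and a union bound, with probability at least $1-T^{-5}$, for all $s,x,y$,

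$$|\widehat P_s(x,y)-P(x,y)|=O\left(\sqrt{\frac{P(x,y)L}{N_s(x)+1}}+\frac L{N_s(x)+1}\right).\tag{5}$$

On this event, centering $f_t$ and applying Cauchy–Schwarz gives $|\langle\xi_t,f_t\rangle|\preceq(\mathbb V_{X_t}(f_t)/\bar N_t)^{1/2}+1/\bar N_t$. Sum over $t$ using Cauchy–Schwarz and (3). The failure event contributes $\preceq T^{-4}$. ∎

**Lemma 6.** *If $\|f_t\|_\infty\le b$, then*

$$\mathbb E\sum_t\mathbb V_{X_t}(f_t)\le4b^2+4b\,\mathbb E\sum_{t\le T-2}\big(f_t(X_{t+1})-P_{X_{t+1}}f_{t+1}\big)_+.$$

*Proof.* Add $b$ to every $f_t$, so that its values lie in $[0,2b]$. The left side equals $\mathbb E\sum_t[f_t(X_{t+1})^2-(P_{X_t}f_t)^2]$. Shift the index of the second term, and use $u^2-v^2\le4b(u-v)_+$ for $u,v\in[0,2b]$. ∎

From now on, let $\Delta_t=W(C_t,\cdot)-W(C_t^*,\cdot)$, where $C_t$ is the learner's cache.

**Lemma 7.** *The learner satisfies $\mathbb E\sum_tg_t\preceq\sqrt T$ and*

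$$\mathrm{Regret}(T)\le\mathbb E\sum_t\langle\xi_t,\Delta_t\rangle+O(\sqrt T).$$

*Proof.* Define $\widehat\Delta_t$ like $\Delta_t$, using the values of the current empirical model, and put $w_t=\Delta_t-\widehat\Delta_t$. The comparator $C^*$ has zero gaps under $P$, and the learner has zero gaps under $\widehat P$. Let $\widehat g_t\ge0$ be the comparator's gap under $\widehat P$. Subtracting the two versions of (4) gives

$$w_t(X_{t+1})-P_{X_{t+1}}w_{t+1}=g_t+\widehat g_t-\langle\xi_{t+1},\widehat\Delta_{t+1}\rangle+e_t.\tag{6}$$

Here $|e_t|=O(k/T)$ inside an epoch, and $|e_t|=O(k)$ in the last step of an epoch. Summing,

$$\mathbb E\sum_t(g_t+\widehat g_t)=\mathbb E\sum_t\langle\xi_t,\widehat\Delta_t\rangle+O(knL).\tag{7}$$

Lemma 5 gives $\mathbb E\sum_t|\langle\xi_t,\widehat\Delta_t\rangle|\preceq\sqrt T$, so both expected gap sums are $\preceq\sqrt T$. By (6) and Lemma 6, $\mathbb E\sum_t\mathbb V_{X_t}(w_t)\preceq\sqrt T$. Lemma 5 then gives $\mathbb E\sum_t|\langle\xi_t,w_t\rangle|\preceq T^{1/4}$. Replace $\widehat\Delta_t$ by $\Delta_t$ in (7) and apply Lemma 1(c). ∎

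### B.3 Quiet and busy pages

The *mass* of an edge $(x,y)$ is $m(x)P(x,y)$, its expected number of traversals. A *$\theta$-component* is a connected component of the graph of edges with mass at least $\theta$, ignoring directions.

A $T^{5/6}$-component is *busy* if it has at least $k$ pages, and *quiet* otherwise. We use the same words for its pages. These notions depend only on $P$, $X_0$, $k$ and $T$.

**Lemma 8.** $\mathbb E\sum_{t:X_t\text{ quiet}}|\langle\xi_t,\Delta_t\rangle|\preceq T^{5/12}$.

*Proof.* The expected number of moves between $T^{5/6}$-components is at most $n^2T^{5/6}$. Let $C_t'$ be the cache of the least-recently-used policy. It misses fewer than $k$ times during each stay in a quiet component.

Apply Lemma 6 to $\mathbb I(X_t\text{ quiet})\big(W(C_t,\cdot)-W(C'_t,\cdot)\big)$. By (4), the summand is at most $1-h_t'+g_t+k/T$ for a step inside a quiet component. It is zero inside a busy component, and at most $2k$ for a move between components. By Lemma 7, the total variance is therefore $\preceq T^{5/6}$.

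The same holds with $C_t^*$ in place of $C_t$, and hence for the difference $\mathbb I(X_t\text{ quiet})\Delta_t$. Apply Lemma 5. ∎

The next lemma takes the place of a mixing assumption. It says that an almost invariant measure is almost proportional to $m$ on each component.

**Lemma 9.** *Let $f\ge0$ vanish wherever $m$ does, and suppose $\sum_y(f(y)-(fP)(y))_+\le\delta$. Put $r=f/m$, with $0/0=0$. On every $\theta$-component $\mathcal K$,*

$$\max_{\mathcal K}r-\min_{\mathcal K}r\le\frac n\theta\Big(\delta+\max_{\mathcal K}r\Big).$$

*Proof.* Let $b<a$ be consecutive values of $r$ on $[n]$, both lying in $[\min_{\mathcal K}r,\max_{\mathcal K}r]$. Put $S=\{r\ge a\}$, and let $u$ and $v$ be the total masses of the edges leaving and entering $S$.

Since $m-mP$ is the difference between the laws of $X_0$ and $X_T$, we have $|u-v|\le1$. Since $S$ splits $\mathcal K$, we have $\max(u,v)\ge\theta$. Therefore

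$$\delta\ge(f-fP)(S)\ge au-bv\ge(a-b)\theta-a .$$

Sum the resulting bounds on $a-b$ over the fewer than $n$ consecutive pairs. ∎

**Lemma 10.** *Let $(C_t)$ be the caches of either the learner or the comparator. Then*

$$\Big|\mathbb E\sum_{t:X_t\text{ busy}}\langle\xi_t,W(C_t,\cdot)-W(C_0,\cdot)\rangle\Big|=O\big(\sqrt{nT}L^6\big).$$

*Proof.* **Step 1: chaining.** Let $J=\lfloor\log_2k\rfloor$ and $p_j=2^{-j}$. Independently of the requests, draw $[n]=R_0\supseteq R_1\supseteq\dots\supseteq R_J$ by keeping each page with probability $1/2$ at each level. Put

$$U_0(C)=W(C,\cdot),\qquad U_j(C)=W_{p_j}(C\cap R_j,\cdot)\quad(1\le j\le J),\qquad U_{J+1}(C)=W(C_0,\cdot).$$

The differences $G_j=U_j-U_{j+1}$, for $0\le j\le J$, sum to $W(C,\cdot)-W(C_0,\cdot)$. Given the random sets, $G_j(C)$ depends only on $C\cap R_j$. By Lemmas 1 and 2, $\|G_j(C)\|_\infty\preceq1$.

For $f_t=W(C_t,\cdot)-W(C_0,\cdot)$, each summand in Lemma 6 is at most 4, because $|W(C_0,y)-\gamma V(C_0,y)|\le1$. The total variance of $f_t$ is thus $O(kT)=O(T/p_J)$. Comparing $U_j$ and $U_{j+1}$ with $U_0$, and using Lemmas 3 and 7, we obtain

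$$\mathbb E\sum_t\mathbb V_{X_t}(G_j(C_t))=O(TL^6/p_j).\tag{8}$$

Fix $j$ and a sign. Write $G=\pm G_j$, $p=p_j$ and $\eta=p\sqrt{n/T}/L$, and define

$$\phi_s(C,y)=\big\langle\widehat P_s(y,\cdot)-P(y,\cdot),G(C)\big\rangle-\eta\,\mathbb V_y(G(C)).$$

For a measure $\rho$ on caches, let $\bar\phi_s(\rho,y)=\sum_C\rho(C)\,\mathbb E_R\,\phi_s(C,y)$, where $\mathbb E_R$ averages over the random sets. We will prove

$$\mathbb E\sum_{t:X_t\text{ busy}}\phi_{s(t)}(C_t,X_t)\le O\big(pnL^3/\eta+\sqrt T\big).\tag{9}$$

By (8) and (9), each level contributes $O(\sqrt{nT}L^5)$ for either sign. There are $O(L)$ levels, so the lemma follows.

**Step 2: a uniform deviation bound.** A *cluster* is a $T^{3/4}$-component that contains a busy page. Each busy component lies in one cluster. For a cluster $\mathcal K$, let $\mathcal O$ contain one page from each of its busy components, so that $k\le k|\mathcal O|\le|\mathcal K|$. Set

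$$Q(y,x)=\frac{m(x)P(x,y)}{m(y)+2},\qquad x,y\in\mathcal K.$$

The row sums are less than one because $mP\le m+1$. Draw the forest of Lemma 4, independently of the requests and of the random sets.

Encode a labelling of the forest by a set $\mathcal D\subseteq[n]^2$. It contains $(o,i)$ for every root $o$ and $i\in C_o\cap R_j$. It contains $(y,i)$ for every other vertex $y$ and $i\in(C_y\triangle C_{\mathrm{parent}(y)})\cap R_j$. Given the forest and the random sets, $\mathcal D$ determines every $G(C_y)$. It therefore determines

$$S_s(\mathcal D)=\sum_{\text{busy vertices }y}N_s(y)\,\phi_s(C_y,y).$$

When $X_s=y$ is a busy vertex, the increment of $S_s(\mathcal D)$ is $G(C_y)(X_{s+1})-P_yG(C_y)-\eta\mathbb V_y(G(C_y))$. Otherwise the increment is zero. Since $2\eta\|G\|_\infty\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$, the process $e^{\eta S_s(\mathcal D)}$ is a supermartingale. So is

$$M_s=\mathbb E_{\text{forest},R}\sum_{\mathcal D}n^{-2|\mathcal D|}e^{\eta S_s(\mathcal D)},$$

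where the sum is over the sets that encode some labelling. We have $M_0\le(1+n^{-2})^{n^2}\le e$.

Call an epoch starting at $s$ *good* if (5) holds at time $s$ and $M_s\le T^6$ for every cluster. By Ville's maximal inequality, all epochs are good with probability at least $1-T^{-4}$.

Suppose $M_s\le T^6$. Take any $\pi$ and $(\rho_o)$, possibly depending on the requests, and label the forest as in Lemma 4, independently of the random sets. Then

$$\mathbb E|\mathcal D|\le p\big(k|\mathcal O|+2|\mathcal K|(1+\ln n)\big)=O(p|\mathcal K|L).$$

Keep only the term of this labelling in $M_s$ and apply Jensen's inequality. Since $p|\mathcal K|\ge1$,

$$\sum_{y\in\mathcal K\text{ busy}}N_s(y)\,\bar\phi_s(\widetilde\rho_y,y)\le\frac{6L+2\ln n\cdot\mathbb E|\mathcal D|}{\eta}=O\Big(\frac{p|\mathcal K|L^2}\eta\Big).\tag{10}$$

**Step 3: one epoch and one cluster.** Condition on the history up to the start $s$ of a good epoch. Write $N=N_s$, and let $\pi$ be the stationary policy used in the epoch.

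Let $\nu(C,x)$ be the conditional expected number of steps of the epoch with $(C_t,X_t)=(C,x)$. Write $\nu(\cdot,x)=\nu(x)\rho_x$, where $\rho_x$ is a distribution. Then $\nu(x)\le N(x)+1$. Shifting the epoch by one step changes only its two endpoints, so

$$\sum_y\Big\|\nu(y)\rho_y-\sum_x\nu(x)P(x,y)\,\pi_y\rho_x\Big\|_1\le2.\tag{11}$$

The contribution of this epoch and of the cluster $\mathcal K$ to (9) is

$$I=\sum_{y\in\mathcal K\text{ busy}}\nu(y)\,\bar\phi_s(\rho_y,y).$$

By (5) and the choice of $\eta$,

$$|\phi_s(C,y)|\preceq(N(y)+1)^{-1/2}.\tag{12}$$

If $\nu(\mathcal K)\le T^{5/6}$, this gives $|I|\preceq\sum_{y\in\mathcal K}\sqrt{\nu(y)}\preceq T^{5/12}$. Assume from now on that $\nu(\mathcal K)>T^{5/6}$.

*Comparing $\nu$ with $N$.* Put $A=\max_{\mathcal K}\nu/m$, so that $A\ge T^{-1/6}$. By (11) and Lemma 9,

$$\Big|\frac{\nu(y)}{A\,m(y)}-1\Big|\preceq T^{-7/12}\qquad(y\in\mathcal K).\tag{13}$$

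For the counts, $\|N-N\widehat P_s\|_1\le2$, so (5) gives $\|N-NP\|_1\preceq\sqrt T$. Moreover, $\max_{\mathcal K}N/m\ge(\nu(\mathcal K)-n)/T\ge T^{-1/6}/2$. By Lemma 9, $N/m$ is constant on $\mathcal K$ up to a relative error $\preceq T^{-1/12}$.

Hence there is a number $a>0$ such that, for all $y\in\mathcal K$ and any fixed $o\in\mathcal O$,

$$\Big|\frac{\nu(y)}{aN(y)}-1\Big|\preceq T^{-1/12},\qquad a\le\frac{4\nu(o)}{N(o)+1}\le4.\tag{14}$$

*Comparing $\rho$ with $\widetilde\rho$.* Every edge leaving $\mathcal K$ has mass less than $T^{3/4}$. So the flow $\sum_{x\in\mathcal K,\,y\notin\mathcal K}\nu(x)P(x,y)$ is at most $An^2T^{3/4}$. By (11), the flow entering $\mathcal K$ exceeds it by at most 2. Restrict (11) to $\mathcal K$, discard the entering flow, divide by $A$, and use (13). This gives

$$\sum_{y\in\mathcal K}\varepsilon(y)\preceq T^{3/4},\qquad\varepsilon(y):=\Big\|(m(y)+2)\rho_y-\sum_{x\in\mathcal K}m(x)P(x,y)\,\pi_y\rho_x\Big\|_1.$$

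Define $\widetilde\rho$ by (2). Put $f(y)=m(y)\|\rho_y-\widetilde\rho_y\|_1$ on $\mathcal K$, and $f=0$ elsewhere. Then $f$ vanishes on $\mathcal O$, and $f/m\le2$. The maps $\pi_y$ do not increase the $\ell_1$ norm, so (2) gives $f(y)\le(fP)(y)+\varepsilon(y)$ on $\mathcal K\setminus\mathcal O$.

Apply Lemma 9 with $\theta=T^{5/6}$ to each busy component in $\mathcal K$. Each of them contains a root, so

$$\|\rho_y-\widetilde\rho_y\|_1\preceq T^{-1/12}\qquad(y\in\mathcal K\text{ busy}).\tag{15}$$

By (12), (14) and (15), replacing $\nu(y)$ by $aN(y)$ and $\rho_y$ by $\widetilde\rho_y$ changes $I$ by $\preceq T^{5/12}$. Now (10) gives

$$I\le\frac{\nu(o)}{N(o)+1}\,O\Big(\frac{p|\mathcal K|L^2}\eta\Big)+(nL)^{O(1)}T^{5/12}.$$

This bound also covers the case $\nu(\mathcal K)\le T^{5/6}$.

**Step 4: summation.** By (3), the sum of $\nu(o)/(N(o)+1)$ over the epochs has expectation $O(L)$. The clusters are disjoint, so the first terms add up to $O(pnL^3/\eta)$. The second terms add up to $\preceq T^{5/12}$, which is $O(\sqrt T)$. Epochs that are not good contribute $\preceq T^{-3}$. This proves (9). ∎

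### B.4 Proof of Theorem 1

For the first bound, split the sum in Lemma 7 into quiet and busy steps. Lemma 8 bounds the quiet part. Lemma 10, applied to both policies, bounds the busy part.

The second bound is trivial for $T<n$. Equations (3), (5) and (7) require only $T\ge n$. On the event (5), we have $\|\xi_t\|_1=O(\sqrt{nL/\bar N_t})$, where we also use $\|\xi_t\|_1\le2$. By Cauchy–Schwarz and (3), the right side of (7) is $O(knL\sqrt T)$. Apply Lemma 1(c). ∎

## Appendix C: Compressing the Cache

A *random weight* equals $1/p$ with probability $p$ and $0$ otherwise. Let $Z$ be either a function of at most $8kL$ independent random weights that changes by at most $1/p$ when one weight changes, or a sum of at most $8kL$ independent Bernoulli variables. Then

$$\mathbb E\big(|Z-\mathbb EZ|-\beta\big)_+^2\le T^{-10}.\tag{16}$$

Indeed, each increment of the Doob martingale of $Z$ has absolute value and conditional variance at most $1/p$, and $1/p\le\sqrt{k/p}$. Lemma 11 with $u=21L$ gives $\mathbb P(|Z-\mathbb EZ|>\beta)\le T^{-20}$. The deviation never exceeds $8k^2L\le T$.

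### C.1 Proof of Lemma 2

An additional item can be dropped before any fine is paid. Removing an item loses at most its weight and increases no fine. This proves the Lipschitz property.

View $C\cap R$ as assigning independent random weights to the $k$ initial items. For the lower bound, follow the optimal paging policy for $C$ and ignore the weights. The expected earnings are $W(C,y)$. If the policy carries $q$ early items of total weight $a$, its fine is at most $(a-q-\beta)_+$. By (16), this has mean at most $T^{-5}$. The expected number of requests is $T$, so the fines total at most 1 in expectation.

For the upper bound, we turn a strategy in the sampled game into a paging policy.

**Step 1: a finite tree.** Draw all types and weights in advance and reveal them to the player, which can only increase the value. Let $M$ be the number of early items, including the $k$ initial ones and those of weight zero.

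Earnings are at most $k$ per request. The event $M>4kL$ has probability at most $T^{-3}$, so it contributes at most 1. Ending the game after $T^2$ requests also loses at most 1. We therefore fix $M\le4kL$ and work on the finite tree of request histories, with a leaf wherever the game ends.

The early items $j=1,\dots,M$ have independent random weights $\zeta_j$. At a node $v$, item $j$ is in one of three conditions:

- *unborn*;
- *due*, if its page has been requested since its birth, at or before $v$;
- *pending*, otherwise.

The condition does not depend on $\zeta$. Below, $\mathbb E\sum_v$ is an expected sum over the requests on the random path, and $v^+$ is a random child of $v$.

**Step 2: prices.** Assign a price $\lambda_v\in[0,1]$ to carrying an item at $v$. At a leaf, let $u_j^\lambda$ be 1 if $j$ is due and 0 otherwise. At other nodes, put

$$u_j^\lambda(v)=\begin{cases}\big(\mathbb E\,u_j^\lambda(v^+)-\lambda_v\big)_+&\text{if $j$ is pending at $v$},\\ \mathbb E\,u_j^\lambda(v^+)&\text{otherwise.}\end{cases}$$

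Let $\Lambda^\lambda(v)=\lambda_v+\mathbb E\Lambda^\lambda(v^+)$, with value zero at leaves. We omit $v$ at the root. By backward induction, $u_j^\lambda$ is the maximum, over online rules for dropping item $j$, of its redemption probability minus its expected payments. We claim that

$$\mathbb E_\zeta\Psi\le1,\qquad\Psi:=\sup_\lambda\Big\{\sum_j(\zeta_j-1)u_j^\lambda-\beta\Lambda^\lambda\Big\}.\tag{17}$$

By Jensen's inequality, it suffices to prove this with $\zeta_j-1$ replaced by $\zeta_j-\zeta'_j$, where $\zeta'$ is an independent copy of $\zeta$. These differences are distributed as $\sigma_ja_j$, where $a_j=|\zeta_j-\zeta_j'|$ and the $\sigma_j$ are independent uniform signs. Define

$$\mathcal R(v)=\mathbb E_{a,\sigma}\sup_\lambda\Big\{\sum_j\sigma_ja_ju_j^\lambda(v)-\beta\Lambda^\lambda(v)\Big\}.$$

This is zero at leaves. At any other node, Lemma 12, applied for fixed $a$, removes the positive parts from the pending coordinates. Taking separate suprema over $\lambda_v$ and over each child then gives

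$$\mathcal R(v)\le\mathbb E\,\mathcal R(v^+)+\mathbb E_{a,\sigma}\Big(-\sum_{j\text{ pending at }v}\sigma_ja_j-\beta\Big)_+.$$

The last term is at most $T^{-5}$ by (16). Each path has at most $T^2$ requests, so (17) follows.

**Step 3: duality.** Fix $\zeta$ and an optimal deterministic strategy in the sampled game. Let $A_v$ and $b_v$ be its carried early and late weights at $v$, and let $\mathrm{fine}_v$ be its fine. Let $r_{\rm early}$ and $r_{\rm late}$ be its expected earnings from the two types of item. For every $\lambda$,

$$r_{\rm early}\le\sum_j\zeta_ju_j^\lambda+\mathbb E\sum_v\lambda_vA_v\le\Psi+\sum_ju_j^\lambda+\mathbb E\sum_v\lambda_v(A_v+\beta).$$

Now give every early item weight one, and choose a randomized dropping rule for each. Let $q_j(v)$ be the probability that item $j$ is carried at $v$, let $\ell_v=\sum_jq_j(v)$, and let $r$ be the expected number of early redemptions.

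The function $r+\mathbb E\sum_v\lambda_v(A_v+\beta-\ell_v)$ is affine in the randomized rules and in $\lambda$, and both range over polytopes. By the last display, its maximum over the rules is at least $r_{\rm early}-\Psi$ for every $\lambda$. The minimax theorem therefore gives rules with

$$r-\mathbb E\sum_v(\ell_v-A_v-\beta)_+\ge r_{\rm early}-\Psi.\tag{18}$$

**Step 4: rounding.** Let $\bar\ell_v$ be $\ell_v$ plus the number of unborn early items. It is at most $M$ and never increases along a path. Put $\theta_v=(1-24L\beta/\bar\ell_v)_+$, with $\theta_v=0$ if $\bar\ell_v=0$. This also never increases.

Draw the rules of Step 3 independently. Give each early item an independent uniform number in $(0,1)$, and also drop the item as soon as this number exceeds $\theta_v$. Treat late items exactly as the sampled-game strategy does.

The number of early items carried at $v$ is a sum of independent Bernoulli variables with mean $\theta_v\ell_v$. By (16), it is at most $\theta_v\ell_v+\beta+\chi_v$, where $\chi_v\ge0$ and $\mathbb E\chi_v\le T^{-5}$. There are three cases.

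- If $\theta_v=0$, no early item is carried.
- If $\theta_v>0$ and $\ell_v/\bar\ell_v\ge1/(8L)$, the number carried is at most $\ell_v-2\beta+\chi_v$. This is at most $(A_v-\beta)_++(\ell_v-A_v-\beta)_++\chi_v$.
- If $\theta_v>0$ and $\ell_v/\bar\ell_v<1/(8L)$, then $\beta<k/6$ and $\ell_v<k/2$. Some early item is unborn, so there are no late items. The total load is at most $2k/3+\chi_v\le k-1+\chi_v$.

In every case,

$$(\mathrm{load}_v-k+1)_+\le\mathrm{fine}_v+(\ell_v-A_v-\beta)_++\chi_v.\tag{19}$$

It remains to count the redemptions lost to the additional drops. If item $j$ becomes due at a child $v'$ of $v$, the loss is $q_j(v)(1-\theta_v)$, and $q_j(v)\le\bar\ell_v-\bar\ell_{v'}$. Along any path, the expected loss is therefore at most

$$\int_0^M\min\{1,24L\beta/x\}\,dx=O(\beta L^2).$$

Lemma 1(a), (18) and (19) now give

$$W(C,y)\ge r_{\rm early}+r_{\rm late}-\mathbb E\sum_v\mathrm{fine}_v-\Psi-O(\beta L^2).$$

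The first three terms are the value of the truncated game for this $M$ and $\zeta$. Average over $\zeta$ using (17), and then over $M$. ∎

### C.2 Proof of Lemma 3

Put $G(C,y)=W_p(C\cap R,y)-W(C,y)$ and $D(C,x)=P_xG(C,\cdot)$. By Lemma 2, we can choose $B\ge\beta$ with $B=O(L^3\sqrt{k/p})$ such that $-1\le\mathbb E_RG(C,y)\le B-\beta$ for all $C,y$. By (16),

$$\mathbb E_R(G(C,y)-B)_+^2\le T^{-10},\qquad\Phi(C,x):=\mathbb E_R(B-D(C,x))^2=O(B^2).$$

Fix $C$, $y$ and a move $C'\in\Gamma(C,y)$ with gap $g$. In the sampled game, the player may respond to $y$ by carrying $z=(C'\setminus\{y\})\cap R$. The fine is $\psi=(|z|/p-k+1-\beta)_+$, and $\mathbb E\psi^2\le T^{-10}$ by (16). There are two ways for the game to continue.

- If the new item is early, the continuation value minus $V(C',y)$ is $\bar D=\mathbb E_R[D(C',y)\mid R\setminus\{y\}]$.
- If it is late, denote the corresponding difference by $D'$. The Lipschitz and lower-bound arguments at the start of Appendix C.1 apply to this continuation too. Thus $\mathbb ED'\ge-1$, and (16) gives $\mathbb E(B-D')_+^2=O(B^2)$.

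Let $\omega=\mathbb I(y\in C)\big(\mathbb I(y\in R)/p-1\big)$. The optimal value of the sampled game is at least the value of this response, so

$$G(C,y)\ge\omega-\psi-g+\gamma\Big(1-\frac1k\Big)\bar D+\frac\gamma kD'.$$

Hence $B-G(C,y)\le Y+\psi+g-\omega$, where

$$Y=\gamma\Big(1-\frac1k\Big)|B-\bar D|+\frac\gamma k(B-D')_++(1-\gamma)B.$$

The three coefficients sum to one, so Jensen's inequality gives $\mathbb EY^2\le\Phi(C',y)+O(B^2/k)$.

The variable $\omega$ depends only on whether $y\in R$, while $Y$ and $\psi$ depend only on $R\setminus\{y\}$. Also $\mathbb E\omega=0$ and $\mathbb E\omega^2\le1/p\le B^2/k$. Treating the two signs of $B-G(C,y)$ separately, we obtain

$$\mathbb E_R(B-G(C,y))^2\le\mathbb E(Y+\psi+g)^2+\frac1p+T^{-10}\le\Phi(C',y)+O\Big(\frac{B^2}k+Bg\Big).$$

Finally,

$$\mathbb E_R\mathbb V_x(G(C,\cdot))=\sum_yP(x,y)\,\mathbb E_R(B-G(C,y))^2-\Phi(C,x).$$

Apply the last two displays along the trajectory. The terms $\Phi$ telescope, leaving $O(B^2+TB^2/k+B\,\mathbb E\sum_tg_t)$. Since $k\le T$ and $B=O(kL^3)$, the lemma follows. ∎

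### C.3 Proof of Lemma 4

A *walk* moves according to $Q$, dies with the remaining probability, and stops on reaching $\mathcal O$. It ends almost surely.

If a walk $y=y_0,y_1,\dots,y_s$ reaches $y_s\in\mathcal O$, draw a cache from $\rho_{y_s}$ and serve $y_{s-1},\dots,y_0$ with $\pi$. Conditioning on the first step shows that the sub-probability law of the resulting cache solves (2). It therefore equals $\widetilde\rho_y$.

Give the pages of $\mathcal K$ independent uniform priorities. From each $y\notin\mathcal O$, run an independent walk until it dies, reaches $\mathcal O$, or reaches a page of higher priority than $y$. In the last two cases, the endpoint is the parent of $y$. The forest consists of $\mathcal O$ and the pages whose ancestors lead to $\mathcal O$.

Label each root $o$ with an independent draw from $\rho_o$. Label every other vertex $y$ by starting from its parent's cache and serving the other pages of its walk in reverse order.

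Given the priorities, the walks along a line of ancestors start from distinct pages and use independent randomness. By the strong Markov property, their concatenation is a full walk from $y$. This proves the statement about marginals.

The distance $d(C_y,C_{\mathrm{parent}(y)})$ is at most the number of distinct pages served. Extend the walk from $y$ to a full walk, independent of the priorities. Its $i$-th distinct page is served only if $y$ has the highest priority among its first $i$ distinct pages. This has probability $1/i$, so the expected distance is at most $1+\ln n$. ∎

## Appendix D: Proof of the Lower Bound

**Construction.** Form $b=\lfloor n/(2k)\rfloor$ disjoint blocks of $2k$ pages, so that $kb\ge n/4$. Split each block into pairs. Give the two pages of each pair opposite signs $\sigma_i$, uniformly and independently across pairs. Let $\epsilon=\frac1{24}\sqrt{kb/T}$.

In each step, the chain redraws its block uniformly with probability $b/T$, and otherwise keeps it. It then requests page $i$ of that block with probability $q_i=(1+\epsilon\sigma_i)/(2k)$. Unused pages have the same outgoing row as the pages of the first block.

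The sequence of blocks is independent of the signs and has at most $b$ changes in expectation. We condition on this sequence when computing hit probabilities.

**The learner.** Let $s_t$ be the number of requests among $X_1,\dots,X_t$ that lie in the block of $X_t$. Then

$$\mathbb Es_t\le\sum_{u<t}\big((1-b/T)^u+1/b\big)\le2T/b.$$

Flipping the signs of one pair changes the law of a request in its block by a Kullback–Leibler divergence of $\frac\epsilon k\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2/k$. By convexity and Pinsker's inequality, every page $i$ of the current block satisfies

$$\mathbb E\big|\mathbb E[\sigma_i\mid X_1,\dots,X_t]\big|\le\epsilon\sqrt{3s_t/(2k)}.$$

In a step without a block change, the learner's hit probability is thus at most $\frac12+\epsilon^2\sqrt{3s_t/(2k)}$. By Jensen's inequality, its expected number of hits is at most

$$T/2+\epsilon T/12+b.$$

**An informed policy.** In the current block, keep a fixed set of $k-1$ pages with positive sign. Use the remaining slot for the most recent request outside that set.

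For the moment, allow the cache to be reset for free at the start and after each block change. Initialize the remaining slot with the current request if it is one of the block's other $k+1$ pages and has just been drawn from $q$. Otherwise initialize it with a draw from $q$ conditioned on those $k+1$ pages.

The page in this slot then always has that conditional law. One of the $k+1$ pages is positive, so its expected sign is at least $(1-k)/(k+1)$. In a step without a block change, the hit probability is at least

$$\frac12+\frac\epsilon{2k}\Big(k-1-\frac{k-1}{k+1}\Big)\ge\frac12+\frac\epsilon6 .$$

An item rule can follow this policy by carrying those of its pages for which it holds an item. The rule has load at most $k-1$ and loses at most $k$ hits per reset. By Lemma 1(a), some paging policy therefore has at least $(T-b)(\frac12+\frac\epsilon6)-k(b+1)$ expected hits.

**Comparison.** Averaged over the signs, the regret is at least

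$$\epsilon T/12-2b-k(b+1)\ge\sqrt{nT}/576-2n.$$

Some choice of signs attains at least this average, which proves Theorem 2. ∎

## Appendix E: Technical Lemmas

**Lemma 11 (Freedman, 1975).** *Let $Z$ be a sum of martingale differences bounded in absolute value by $b$, whose conditional variances sum to at most $v$. For every $u>0$,*

$$\mathbb P\big(|Z|>\sqrt{2vu}+2bu/3\big)\le2e^{-u}.$$

**Lemma 12 (Contraction with an offset; Meir and Zhang, 2003).** *Let $\psi$, $f_j$ and $f'_j$ be bounded functions on a common set, with $|f_j(\lambda)-f_j(\lambda')|\le|f'_j(\lambda)-f'_j(\lambda')|$ for all $j,\lambda,\lambda'$. For independent uniform signs $\sigma_j$,*

$$\mathbb E\sup_\lambda\Big\{\psi(\lambda)+\sum_j\sigma_jf_j(\lambda)\Big\}\le\mathbb E\sup_\lambda\Big\{\psi(\lambda)+\sum_j\sigma_jf'_j(\lambda)\Big\}.$$
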